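# A short proof of a corrected error bound for nonconvex penalized matrix completion in panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim [2023, Theorem 3.5.1] bounds the error of SCAD and MCP penalized matrix completion under time-dependent treatment adoption. We show that the theorem is false as stated, so it has no proof at full strength. There are rank-one models that satisfy all of its hypotheses and in which no estimator attains its bound.

We then give a short proof of a corrected theorem. It holds under the original model assumptions and keeps the distinction between large and small singular values. It involves one additional quantity, which measures how visible the fitted time factors are before treatment. The original rate is recovered in an explicit regime. When the true spectrum has a gap, a second theorem transfers the visibility requirement from the estimate to the true matrix.

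**Keywords:** Staggered adoption, SCAD, MCP, Upper bound, Counterexample, Restricted strong convexity

# Chapter 1. Introduction

Once a unit in a panel adopts a treatment, its control outcomes are no longer observed. Athey et al. [2021] proposed to impute them by nuclear norm penalized least squares. Kim [2023] replaced the nuclear norm with the SCAD [Fan and Li, 2001] or MCP [Zhang, 2010] penalty and stated a faster rate. That argument, the only one we know for the statement, combines a truncated matrix Bernstein calculation with three lemmas imported from Athey et al. [2021] and Gui et al. [2016].

This paper has two goals: (1) to determine which parts of the statement must change, and (2) to prove the corrected statement simply.

We do not prove the original statement, because Proposition 3.1.1 refutes it. Our replacement, Theorem 3.3.1, rests on two observations. First, the penalty can be expanded one singular value at a time, which avoids matrix subgradients and subspace decompositions. Second, the error on the missing entries is controlled through an exact identity involving the control rows and the pre-treatment columns. The only outside tools are the inequalities of Weyl and Mirsky, nets of the sphere, and the matrix Chernoff inequality. No lemma of the three works above is used.

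Chapter 2 fixes the notation and reviews earlier work. Chapter 3 presents the counterexamples and the corrected bounds, and Chapter 4 concludes. All proofs are in Appendix A.

# Chapter 2. Review: penalized matrix completion in panel data

## 2.1 Setup and notation

We write $\xi_1(A)\ge \xi_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ and $\|\cdot\|_{\max}$. We put $\ell=\log(N+T)$, and $C$ denotes a universal constant.

The model is that of Kim [2023], whose $\alpha^*$ and $p_c$ we shorten to $\alpha$ and $p$. The potential control matrix is
$$Y(0)=L^*+\varepsilon\in\mathbb R^{N\times T},$$
where $L^*$ is deterministic, has rank $r\ge1$, and satisfies $\|L^*\|_{\max}\le\alpha$. The entries of $\varepsilon$ are independent and $\sigma$-sub-Gaussian for some $\sigma>0$, meaning that $\mathbb E e^{u\varepsilon_{it}}\le e^{\sigma^2u^2/2}$ for all real $u$. The dates $t_1,\dots,t_N\in[T]$ are independent of each other and of $\varepsilon$. Put
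$$\mathcal O=\{(i,t):t\le t_i\},\qquad n=|\mathcal O|,\qquad p=\min_i\mathbb P(t_i=T)>0 .$$
The operator $\mathcal P_{\mathcal O}$ sets the entries outside $\mathcal O$ to zero. An estimator is a measurable function of $\mathcal O$ and $\mathcal P_{\mathcal O}Y(0)$, and its error is
$$\operatorname{MSE}(\widehat L)=\frac{\|\widehat L-L^*\|_F^2}{NT}.$$

The penalty $g$ is defined on $[0,\infty)$ by $g(0)=0$ and
$$g'(x)=\lambda\wedge\frac{(\gamma\lambda-x)_+}{\gamma-1}\quad(\text{SCAD},\ \gamma>2),\qquad g'(x)=\Big(\lambda-\frac x\gamma\Big)_+\quad(\text{MCP},\ \gamma>0).$$
In both cases $g'$ is nonincreasing and $(2/\gamma)$-Lipschitz, with $g'(0)=\lambda$ and $g'=0$ on $[\gamma\lambda,\infty)$. Moreover, $\gamma\lambda^2/2\le g(\gamma\lambda)\le\gamma\lambda^2$.

With $G(L)=\sum_j g(\xi_j(L))$, the estimator of Kim [2023] is
$$\widehat L\in\operatorname*{argmin}_{\|L\|_{\max}\le\alpha}F(L),\qquad F(L)=\frac1n\|\mathcal P_{\mathcal O}(Y(0)-L)\|_F^2+G(L).\tag{2.1}$$
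Finally, let $\xi_j^*=\xi_j(L^*)$, $r_1=\#\{j:\xi_j^*\ge\gamma\lambda\}$ and $r_2=r-r_1$.

## 2.2 Review of existing studies

Let $\lambda_0=\sigma(\sqrt{N\ell}\vee\sqrt{T\ell^3})/n$. Kim [2023, Theorem 3.5.1] asserts that for $\lambda\ge C\lambda_0$, with probability at least $1-(N+T)^{-2}$, every solution of (2.1) satisfies
$$\operatorname{MSE}(\widehat L)\le C\left[\frac{r_1\sigma^2T\ell^3+r_2n^2\lambda_0^2}{NTp^2}+\frac{\alpha^2(\sqrt N\vee\ell)}{Np}\right].\tag{2.2}$$
Here we have squared the bound and replaced a maximum by a sum. The statement does not restrict $\gamma$, but its proof takes $\gamma$ of order $n/p$.

The scheme of combining a basic inequality, a noise bound and restricted strong convexity follows Negahban and Wainwright [2011] and Athey et al. [2021]. The split into $r_1$ and $r_2$ comes from Gui et al. [2016]. We absorb the concavity of the penalty into the curvature of the loss as in Loh and Wainwright [2015]. For a fully observed matrix, Wang et al. [2026] analyze the same penalties, also using Mirsky's inequality, and obtain a Frobenius error of order $\sigma\sqrt{r(N+T)}$ for strong signals.

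For missing blocks, Bai and Ng [2021] and Yan and Wainwright [2024] study spectral estimators under conditions on sub-blocks of the singular vectors. Bordino et al. [2026] show that a condition of this kind is needed for identification. Our Definition 1 is a one-sided form of condition (4.1) of Yan and Wainwright [2024], and our Lemma A.1.2 uses the transpose of their regression map. We apply that map to the fitted matrix, which yields restricted strong convexity with no assumption on signal strength.

# Chapter 3. Corrected bounds for nonconvex penalized matrix completion

## 3.1 Limits on the recovery of the potential control outcomes

The following proposition applies to every estimator, and hence to (2.1) under every tuning rule. Its proof is in Appendix A.2.4.

**Proposition 3.1.1.** *Let $\alpha=1$ and let $T\ge4$ be a power of two. Consider three families of models, indexed by signs $s_i\in\{-1,1\}$.*

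*(a) Row $i$ of $L^*$ is $(0_{T/2},\,s_i1_{T/2})$. Each $t_i$ is uniform on $\{T/2,T\}$, and $\varepsilon=0$.*

*(b) Row $i$ of $L^*$ is $\big(\frac12+\frac{s_i}{2\sqrt T}\big)1_T$. Each $t_i$ equals $T$, and $\varepsilon_{it}\sim\mathcal N(0,1)$.*

*(c) For some $r\le N\wedge(T/2)$, row $i\le r$ of $L^*$ is $(h_i,\,s_ih_i)$, where the $h_i$ are distinct rows of a Hadamard matrix of order $T/2$. The other rows vanish. The dates and the noise are as in (a).*

*For every estimator, each family contains a model under which, with probability at least $1/4$,*
$$\text{(a) }\operatorname{MSE}\ge\frac14,\qquad\text{(b) }\operatorname{MSE}\ge\frac1{8T},\qquad\text{(c) }\operatorname{MSE}\ge\frac r{4N}.$$

Each family contradicts (2.2) for a different reason.

**Identification.** In (a), $r=1$ and $p=1/2$, so the right side of (2.2) tends to zero as $N=T\to\infty$. The error does not, because the time factor is invisible before treatment.

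The step that fails is Kim [2023, Lemma B.1.3], attributed there to Athey et al. [2021]. It asserts that, with high probability,
$$\tfrac p2\|\widehat L-L^*\|_F^2\le\|\mathcal P_{\mathcal O}(\widehat L-L^*)\|_F^2+8\alpha^2T\sqrt N$$
whenever the error is large. In (a), however, $F(\widehat L)\le F(L^*)$ bounds the first term on the right by $n\lambda\sqrt{NT}$. For $\lambda\asymp\lambda_0$, the whole right side is therefore $o(NT)$.

**Large singular values.** In (b), take $N=T^4$, $\lambda\asymp\lambda_0$ and $\gamma=O(n)$. Then $\xi_1^*\ge\sqrt{NT}/4\gg\gamma\lambda$, so $r_2=0$ and (2.2) claims an error of order $T^{-2}$. This is impossible even though nothing is missing. The step that fails is Kim [2023, Lemma B.1.4], which charges the large singular values only for an $r_1\times r_1$ compression of the noise. It omits the cost of estimating the singular vectors.

**Rank.** In (c), $\sigma$ may be arbitrarily small. Taking $N=T$ and $r\gg\sqrt N$ shows that the term in $\alpha^2$ must depend on the rank.

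## 3.2 The proposed estimator

Family (a) suggests measuring how much of each time factor lies in the periods observed for all units. Let $J$ be the $T\times T$ diagonal projection onto the first $\min_i t_i$ coordinates.

**Definition 1** (Pre-treatment visibility). *For $q\in(0,1]$, let*
$$\mathcal K_q=\{L\in\mathbb R^{N\times T}:LJL^\top\succeq qLL^\top\}.$$
*Equivalently, $L\in\mathcal K_q$ if $\|Jv\|_2^2\ge q\|v\|_2^2$ for every $v$ in the row space of $L$.*

For example, a matrix that is constant over time belongs to $\mathcal K_q$ with $q=\min_it_i/T$. Membership of a fitted matrix in $\mathcal K_q$ can be checked from the data. It can also be imposed, just as (2.1) imposes the entrywise bound:
$$\widehat L\in\operatorname*{argmin}_{\|L\|_{\max}\le\alpha,\ L\in\mathcal K_q}F(L).\tag{3.1}$$
The feasible set is nonempty and compact, so a solution exists.

## 3.3 Theoretical results

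### 3.3.1 Recovery for an arbitrary spectrum

Our main result assumes only the model of Section 2.1. Its proof is in Appendix A.1.1.

**Theorem 3.3.1.** *With probability at least $1-(N+T)^{-2}$, the following holds simultaneously for all*
$$q\in(0,1],\qquad\lambda\ge\frac{14\sigma\sqrt{N+T}}n,\qquad\gamma\ge\frac{72n}{pq}.$$
*Every $\widehat L\in\mathcal K_q$ with $F(\widehat L)\le F(L^*)$ satisfies*
$$\operatorname{MSE}(\widehat L)\le C\left[\frac{r_1\sigma^2(N+T)+r_2n^2\lambda^2}{NTp^2q^2}+\frac{\alpha^2r\ell}{Npq}\right].\tag{3.2}$$
*In particular, (3.2) holds for every solution of (2.1) that lies in $\mathcal K_q$. If $L^*\in\mathcal K_q$, it holds for every solution of (3.1).*

The three families account for three of the differences from (2.2). Family (a) forces a condition such as visibility. Family (b), which lies in $\mathcal K_1$, forces the term $N$ multiplying $r_1\sigma^2$. Family (c), which lies in $\mathcal K_{1/2}$, forces the factor $r$ in the last term. The bound must also involve $\lambda$ in place of $\lambda_0$, since (2.1) returns zero once $\lambda$ is large enough.

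Suppose that $q$ is bounded below, $\lambda\asymp\lambda_0$ and $r\ell\lesssim\sqrt N\vee\ell$. Then (3.2) implies the original bound (2.2) whenever $r_1=0$ or $N\lesssim T\ell^3$. The benefit of the nonconvex penalty also survives, since the contribution of the $r_1$ large singular values does not involve $\lambda$.

### 3.3.2 Recovery under a spectral gap

When the spectrum of $L^*$ has a gap at $\gamma\lambda$, nothing needs to be checked or imposed on the estimate. Put
$$\omega=13\sigma\sqrt{(N+T)\ell},\qquad\delta=\sum_{j>r_1}\xi_j^* .$$
The next theorem is proved in Appendix A.1.2.

**Theorem 3.3.2.** *With probability at least $1-(N+T)^{-2}$, the following holds. Suppose that $L^*\in\mathcal K_q$, $r_1\ge1$, and*
$$n\lambda\ge20\sqrt r\,\omega,\qquad n\gamma\lambda^2\ge50r\omega^2,$$
$$\delta\le\frac{\gamma\lambda}4,\qquad\sqrt{pq}\,\xi^*_{r_1}\ge30\big(\gamma\lambda+\sqrt{n\gamma}\,\lambda+\alpha\sqrt{T\ell}\big).$$
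*Then every solution of (2.1) satisfies*
$$\operatorname{MSE}(\widehat L)\le C\left[\frac{r\sigma^2(N+T)\ell+n\lambda\delta+\delta^2}{NTpq}+\frac{\alpha^2r\ell}{Npq}\right].\tag{3.3}$$

In the case $r_2=0$ emphasized by Kim [2023], we have $\delta=0$, and (3.3) is free of both tuning parameters. The theorem also allows a fixed $\gamma$, as used in practice, with $\lambda$ a large multiple of $\omega\sqrt{r/n}$.

# Chapter 4. Conclusions

The bound (2.2) does not hold under its stated hypotheses. Once pre-treatment visibility, the estimation of singular vectors and the rank are accounted for, a bound of the same form has a short proof.

Two questions remain. Without a spectral gap, our guarantee for (2.1) depends on the visibility of the fitted matrix, and we have not shown that visibility of $L^*$ alone suffices. We have also not determined the optimal powers of $p$ and $q$. The results of Kim [2023] on the oracle estimator and on treatment effects are outside the scope of this paper.

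# Appendix A

## A.1 Proof of Theorems

We use the inequalities of Weyl [Horn and Johnson, 1991, Theorem 3.3.16] and Mirsky [1960]. For matrices of the same size,
$$\xi_{i+j-1}(A+B)\le\xi_i(A)+\xi_j(B),\qquad\sum_j\big(\xi_j(A)-\xi_j(B)\big)^2\le\|A-B\|_F^2 .$$
Throughout, let
$$E=\mathcal P_{\mathcal O}\varepsilon,\quad\Delta=\widehat L-L^*,\quad x=\|\mathcal P_{\mathcal O}\Delta\|_F,\quad\widehat\xi_j=\xi_j(\widehat L),\quad\tau_k=\sum_{j>k}\widehat\xi_j .$$
Expanding the squares in $F(\widehat L)\le F(L^*)$ gives
$$x^2\le2\langle E,\Delta\rangle+n\big(G(L^*)-G(\widehat L)\big).\tag{A.1}$$
Since $L^*$ has rank $r$, Weyl's inequality gives $\xi_{j+r}(\Delta)\le\widehat\xi_j$. Hence
$$\sum_{j>k+r}\xi_j(\Delta)\le\tau_k\qquad\text{for every }k\ge0.\tag{A.2}$$

### A.1.1 Proof of Theorem 3.3.1

We need two lemmas, both proved in Section A.2. The first is the standard bound on the noise.

**Lemma A.1.1.** *If $Z\in\mathbb R^{a\times b}$ has independent $\sigma$-sub-Gaussian entries and $u>0$, then $\|Z\|_{op}^2\le8\sigma^2\big(3(a+b)+u\big)$ with probability at least $1-e^{-u}$.*

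The second passes from the observed entries to the whole matrix. Let $S$ be the $N\times N$ diagonal projection onto the control units $\{i:t_i=T\}$, and let $\rho=32\alpha^2T\ell$.

**Lemma A.1.2.** *With probability at least $1-(N+T)^{-3}$,*
$$pL^{*\top}L^*\preceq2L^{*\top}SL^*+\rho I.\tag{A.3}$$
*On this event, for all $q\in(0,1]$ and all $L\in\mathcal K_q$,*
$$pq\,\|L-L^*\|_F^2\le18\|\mathcal P_{\mathcal O}(L-L^*)\|_F^2+8\rho r.\tag{A.4}$$

*Proof of Theorem 3.3.1.* Apply Lemma A.1.1 to $E$, conditionally on $\mathcal O$, with $u=3(N+T)$. Outside an event of probability at most $2(N+T)^{-3}\le(N+T)^{-2}$, both (A.4) and
$$\|E\|_{op}\le7\sigma\sqrt{N+T}\le n\lambda/2$$
hold. Write $d=\|\Delta\|_F$.

By (A.2) with $k=r$ and the Cauchy–Schwarz inequality,
$$\langle E,\Delta\rangle\le\|E\|_{op}\|\Delta\|_{tr}\le\|E\|_{op}\big(\sqrt{2r}\,d+\tau_r\big).$$

Since $g'$ is $(2/\gamma)$-Lipschitz,
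$$g(\xi_j^*)-g(\widehat\xi_j)\le g'(\xi_j^*)(\xi_j^*-\widehat\xi_j)+(\xi_j^*-\widehat\xi_j)^2/\gamma .$$
The slope $g'(\xi_j^*)$ is $0$ for $j\le r_1$, lies in $[0,\lambda]$ for the next $r_2$ indices, and is $\lambda$ for $j>r$. Summing over $j$ and using the Cauchy–Schwarz and Mirsky inequalities, we get
$$G(L^*)-G(\widehat L)\le\lambda\sqrt{r_2}\,d-\lambda\tau_r+d^2/\gamma .$$

Insert both bounds into (A.1). The coefficient of $\tau_r$ is $2\|E\|_{op}-n\lambda\le0$, so
$$x^2\le bd+\frac{pq}{72}d^2,\qquad\text{where }b=2\sqrt{2r}\,\|E\|_{op}+n\lambda\sqrt{r_2}.$$
Now (A.4) and the inequality $18bd\le pq\,d^2/4+324b^2/(pq)$ give
$$d^2\le\frac{648\,b^2}{p^2q^2}+\frac{16\rho r}{pq}.$$
Finally,
$$b^2\le16r\|E\|_{op}^2+2r_2n^2\lambda^2\le784\,r_1\sigma^2(N+T)+6r_2n^2\lambda^2 .$$
Dividing by $NT$ proves (3.2). The last two assertions hold because $L^*$ is feasible in the respective problems. ∎

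### A.1.2 Proof of Theorem 3.3.2

Here the noise must be controlled before visibility of the estimate is known. The following lemma does so using only the observed entries.

**Lemma A.1.3.** *With probability at least $1-(N+T)^{-3}$, every $M\in\mathbb R^{N\times T}$ satisfies*
$$\langle E,M\rangle\le\omega\sqrt{\operatorname{rank}M}\;\|\mathcal P_{\mathcal O}M\|_F .$$
*In particular, $\|E\|_{op}\le\omega$.*

*Proof of Theorem 3.3.2.* We work on the events of Lemmas A.1.2 and A.1.3. Put
$$\mu=n\lambda,\quad\nu=\gamma\lambda,\quad H=ng(\nu),\quad B=\mu\delta+8r\omega^2,\quad\beta=\xi_{r_1}(SL^*).$$
Since $\mu\nu/2\le H\le\mu\nu$, the hypotheses give $r\omega^2\le H/25$ and $\mu\delta\le H/2$. By (A.3) and the lower bound on $\xi_{r_1}^*$, we have $2\beta^2\ge p\xi_{r_1}^{*2}-\rho\ge p\xi_{r_1}^{*2}/2$. Therefore
$$B<H-4\omega^2,\qquad\sqrt q\,\beta\ge15(\nu+\sqrt H).\tag{A.5}$$

*Step 1: the estimate has exactly $r_1$ large singular values.* Let $k=\#\{j:\widehat\xi_j\ge\nu\}$, $\tau=\tau_k$ and $m=k+r$. Concavity gives $g(z)\ge\lambda z/2$ on $[0,\nu]$ and $g(z)\le\lambda z$ everywhere. Thus
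$$nG(\widehat L)\ge kH+\mu\tau/2,\qquad nG(L^*)\le r_1H+\mu\delta .$$

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the leading $2m$ terms of the singular value decomposition. By (A.2), $\|\Delta_2\|_{tr}\le\tau$ and $\|\Delta_2\|_{op}\le\tau/m$, so $\|\Delta_2\|_F\le\tau/\sqrt m$. Lemma A.1.3 gives
$$2\langle E,\Delta\rangle\le2\omega\sqrt{2m}\,\big(x+\tau/\sqrt m\big)+2\omega\tau\le x^2/2+4m\omega^2+5\omega\tau .$$
Since $5\omega\le\mu/4$, substitution into (A.1) yields
$$x^2/2+\mu\tau/4\le(r_1-k)(H-4\omega^2)+B.\tag{A.6}$$

If $k>r_1$, the right side is negative by (A.5), which is impossible. If $k<r_1$, then (A.6) gives $x^2<4(r_1-k)H$. But $\xi_j(S\widehat L)\le\widehat\xi_j<\nu$ and $\xi_j(SL^*)\ge\beta$ for $k<j\le r_1$. Mirsky's inequality then gives
$$x^2\ge\|S\Delta\|_F^2\ge(r_1-k)(\beta-\nu)^2\ge4(r_1-k)H,$$
a contradiction. Hence $k=r_1$, and (A.6) implies
$$x^2\le2B,\qquad\tau\le4B/\mu\le4\delta+2\sqrt r\,\omega.\tag{A.7}$$

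*Step 2: the leading part of the estimate is visible.* Let $\widetilde L$ be the rank-$r_1$ truncation of $\widehat L$. Then $\|\widehat L-\widetilde L\|_F\le\tau$. By (A.5) and (A.7),
$$\|S(\widetilde L-L^*)\|_{op}\le\|\mathcal P_{\mathcal O}(\widetilde L-L^*)\|_F\le x+\tau\le\nu+2\sqrt H\le\sqrt q\,\beta/5 .$$
Weyl's inequality gives $\xi_{r_1}(S\widetilde L)\ge4\beta/5>0$, so $S\widetilde L$ and $\widetilde L$ have the same row space.

Every unit vector $v$ in that space can therefore be written as $v=(S\widetilde L)^\top a$ with $\|a\|_2\le5/(4\beta)$. The vector $v^*=(SL^*)^\top a$ lies in the row space of $L^*$ and satisfies $\|v-v^*\|_2\le\sqrt q/4$. Consequently,
$$\|Jv\|_2\ge\sqrt q\,\|v^*\|_2-\sqrt q/4\ge\sqrt q/2 .$$
This shows that $\widetilde L\in\mathcal K_{q/4}$. Applying (A.4) to $\widetilde L$, we obtain
$$\|\Delta\|_F^2\le\frac8{pq}\big(18(x+\tau)^2+8\rho r\big)+2\tau^2 .$$
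Together with (A.7), this proves (3.3). ∎

## A.2 Proof of Lemmas and Proposition

### A.2.1 Proof of Lemma A.1.1

The unit spheres of $\mathbb R^a$ and $\mathbb R^b$ have $1/4$-nets of sizes at most $9^a$ and $9^b$, and $\|Z\|_{op}\le2\max v^\top Zw$ over these nets [Vershynin, 2018, Section 4.4]. Each $v^\top Zw$ is $\sigma$-sub-Gaussian. Hence
$$\mathbb P(\|Z\|_{op}>2t)\le9^{a+b}e^{-t^2/(2\sigma^2)} .$$
Take $t^2=2\sigma^2(3(a+b)+u)$ and use $9<e^3$. ∎

### A.2.2 Proof of Lemma A.1.2

We use the following case of the matrix Chernoff inequality [Tropp, 2012, Theorem 1.1]. If $X_j$ are finitely many independent symmetric $T\times T$ matrices with $0\preceq X_j\preceq RI$ and $\sum_j\mathbb EX_j\succeq I$, then $\sum_jX_j\succeq I/2$ with probability at least $1-Te^{-1/(8R)}$. The normalization below is the usual one in ridge leverage sampling; see, for example, El Alaoui and Mahoney [2015].

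*Proof of (A.3).* Let $z_i^\top$ be the rows of $L^*$. Put $A=pL^{*\top}L^*+\rho I$ and $R=\alpha^2T/\rho=1/(32\ell)$. Take as summands the $N$ matrices $S_{ii}A^{-1/2}z_iz_i^\top A^{-1/2}$, together with $\lceil1/R\rceil$ deterministic copies of $\rho A^{-1}/\lceil1/R\rceil$. Each has norm at most $R$. Their sum is
$$A^{-1/2}(L^{*\top}SL^*+\rho I)A^{-1/2},$$
whose mean dominates $I$ because $\mathbb ES\succeq pI$. Thus $L^{*\top}SL^*+\rho I\succeq A/2$, which is (A.3), except with probability at most $Te^{-4\ell}\le(N+T)^{-3}$.

*Proof of (A.4).* Let $\Pi$ be the orthogonal projection onto the row space of $L^*$. For any $T\times T$ matrix $M$, multiply (A.3) by $(\Pi M)^\top$ on the left and $\Pi M$ on the right, and take traces. This gives
$$p\|L^*M\|_F^2\le2\|SL^*M\|_F^2+\rho r\|M\|_{op}^2.\tag{A.8}$$

Fix $L\in\mathcal K_q$, and put $D=L-L^*$ and $y=\|\mathcal P_{\mathcal O}D\|_F$. The matrices $SD$ and $DJ$ involve only observed entries, so both have Frobenius norm at most $y$.

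Let the columns of $V$ be an orthonormal basis of the row space of $L$, so that $V^\top JV\succeq qI$. Define
$$Q=JV(V^\top JV)^{-1}V^\top,\qquad M=I-Q,$$
with $Q=0$ if $L=0$. Then $Q=JQ$ and $LM=0$. Since $Q^\top Q=V(V^\top JV)^{-1}V^\top$, we also have $\|Q\|_{op}^2\le1/q$ and $\|M\|_{op}^2\le4/q$. From $DM=-L^*M$ we obtain the identities
$$D=(DJ)Q-L^*M,\qquad SL^*M=-(SD)M .$$
Combining them with (A.8),
$$\|D\|_F^2\le\frac{2y^2}q+\frac2p\cdot\frac4q\,(2y^2+\rho r)\le\frac{18y^2+8\rho r}{pq}.\qquad∎$$

### A.2.3 Proof of Lemma A.1.3

We condition on $\mathcal O$ and use the classical dyadic decomposition of Rademacher and Menshov. There are fewer than $2T$ dyadic intervals $K=\{j2^h+1,\dots,(j+1)2^h\}$ contained in $[T]$. They have at most $1+\log_2T\le3\ell$ different lengths.

The binary expansion of $t_i$ partitions $[t_i]$ into such intervals, with at most one of each length. Let $R_K$ be the set of units whose partition uses $K$. The nonempty rectangles $R_K\times K$ partition $\mathcal O$, and
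$$\sum_K(|R_K|+|K|)\le3(N+T)\ell .$$

Let $E_K$ and $M_K$ denote the corresponding submatrices. Apply Lemma A.1.1 to each $E_K$ with $u=5\ell$. Except with probability at most $2T(N+T)^{-5}\le(N+T)^{-3}$,
$$\sum_K\|E_K\|_{op}^2\le8\sigma^2\big(9(N+T)\ell+10T\ell\big)\le\omega^2 .$$
Since $\operatorname{rank}M_K\le\operatorname{rank}M$, the Cauchy–Schwarz inequality gives
$$\langle E,M\rangle\le\sqrt{\operatorname{rank}M}\sum_K\|E_K\|_{op}\|M_K\|_F\le\omega\sqrt{\operatorname{rank}M}\;\|\mathcal P_{\mathcal O}M\|_F .$$
Taking $M$ of rank one gives $\|E\|_{op}\le\omega$. ∎

### A.2.4 Proof of Proposition 3.1.1

We randomize the signs, as in Assouad's method. Each family has the form
$$L^*=L_0+\sum_{i\le m}s_ie_iw_i^\top,\qquad\|w_i\|_2^2=w,$$
where $L_0$ and the $w_i$ are fixed and the $e_i$ are standard basis vectors. The pair $(m,w)$ equals $(N,T/2)$ in (a), $(N,1/4)$ in (b), and $(r,T/2)$ in (c). Draw the $s_i$ independently and uniformly.

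We generate the data using independent fair indicators $\chi_1,\dots,\chi_m$, independent of the signs, so that the observations in row $i$ do not depend on $s_i$ when $\chi_i=1$.

- In (a) and (c), let $\chi_i$ indicate the event $t_i=T/2$.
- In (b), the two possible laws of a row are Gaussian, with identity covariance and means at distance $1$. The minimum of their densities has integral $2\Phi(-1/2)>1/2$, where $\Phi$ is the standard normal distribution function. The two laws can therefore be written as $\frac12\pi_0+\frac12\pi_{\pm1}$ with a common probability measure $\pi_0$. Draw row $i$ from $\pi_0$ if $\chi_i=1$, and from $\pi_{s_i}$ otherwise.

Let $Z=\sum_i\chi_is_ie_iw_i^\top$. Condition on the data, the indicators, and the signs with $\chi_i=0$. The remaining signs are still independent and uniform. Thus $A=\widehat L-(L^*-Z)$ is fixed, while $Z$ and $-Z$ have the same law. With conditional probability at least $1/2$ we have $\langle A,Z\rangle\le0$, and then
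$$\|\widehat L-L^*\|_F^2=\|A-Z\|_F^2\ge\|Z\|_F^2=w\sum_i\chi_i .$$

Also, $\sum_i\chi_i\ge m/2$ with probability at least $1/2$. Hence $\operatorname{MSE}(\widehat L)\ge mw/(2NT)$ with probability at least $1/4$ on average over the signs, and therefore for some fixed choice of signs. Substituting the three values of $(m,w)$ completes the proof. ∎
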